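\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Eu}{\overline{E}}
\newcommand{\El}{\underline{E}}
\newcommand{\M}{{\cal M}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\begin{center}{\LARGE\bf Semi-discrete approximation of quadratic transport between $k$-dimensional measures:\\[2mm] the worst-case rate in $\R^d$ for $d\le 4k$}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Wolansky's semi-discrete approximation replaces quadratic optimal transport in $\R^d$ by transport through $m$ centers, with an error $O(m^{-2/d})$. We ask how far this improves when both measures have bounded supports with covering numbers $O(r^{-k})$, $k$ an integer. For $d\le4k$ we find the worst-case error up to constant factors. For measures on two rectifiable curves it is of order $m^{-4/3}$, $m^{-6/5}$, $m^{-8/7}$ in dimensions $2,3,4$, and for two Lipschitz surfaces in $\R^3$ it is of order $m^{-4/5}$. For $d\le 3k$ we also find the best worst-case rate that any interpolation of the cost can give. This is the rate of low-rank optimal transport, and for curves in dimensions $2,3$ it is $m^{-3/2}$, $m^{-4/3}$. In higher dimensions our upper and lower exponents differ. They still show that $m^{-1/k}$ can be improved in each fixed dimension, and that no better power holds in all dimensions at once.
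\end{abstract}

\section{Introduction}
The transport problem of Monge \cite{Mo} became a linear program in the hands of Kantorovich \cite{Ka}. For the quadratic cost $c(x,y)=|x-y|^2$ it reads
$$ c(\mu,\nu):=\min_{\pi\in\Pi(\mu,\nu)}\int |x-y|^2\,\pi(dxdy)\ , $$
where $\Pi(\mu,\nu)$ is the set of plans with marginals $\mu,\nu$. Its solutions are carried by subdifferentials of convex functions \cite{Br,Vi}.

The program has an unknown for each pair $(x,y)$, so it is natural to look for smaller approximations. Wolansky \cite{Wo} proposed to write the cost as an {\it interpolation}
\be\label{interpol} c(x,y)=\inf_{z\in Z}\ c^{(1)}(x,z)+c^{(2)}(z,y) \ee
and to restrict $z$ to a set $Z_m$ of at most $m$ {\it centers}. This gives a larger cost $c^{Z_m}$, whose transport problem has a dual in $m$ variables. The basic example is the {\it midpoint interpolation}, $Z=\R^d$ and
\be\label{mid} c^{(1)}(x,z)+c^{(2)}(z,y)=2|x-z|^2+2|z-y|^2=|x-y|^2+|x+y-2z|^2\ . \ee
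Its error for the best choice of centers is
$$ \phi^m(\mu,\nu):=\inf_{Z_m}c^{Z_m}(\mu,\nu)-c(\mu,\nu)\ . $$
Up to a constant factor, this is also the loss incurred by restricting the Wasserstein barycenter of $\mu,\nu$ to $m$ atoms. It is shown in \cite[Section 5.2]{Wo} that $\phi^m=O(m^{-2/d})$ for compactly supported measures.

\subsection{From solid domains to curves and surfaces}
Data often lie on sets of low dimension. Let $\M_k$ be the class of probability measures in the unit ball whose support is covered by $Ar^{-k}$ balls of radius $r$ for every $r\in(0,1]$. Here $1\le k\le d$ is an integer and $A$ is a large fixed constant. For suitable $A$ the class contains all measures on a given Lipschitz image of $[0,1]^k$ in the ball.

Two rates suggest themselves. If $\mu=\nu$ then $\phi^m$ is a quantization error \cite[proof of Proposition 5.2]{Wo}, so it is $O(m^{-2/k})$. If $\mu\neq\nu$, the method of \cite[Theorem 5.1]{Wo} is to quantize the midpoints $(x+y)/2$ of an optimal plan. These may fill a set of dimension $\min(d,2k)$, and (\ref{mid}) gives
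\be\label{old} \phi^m(\mu,\nu)=O\big(m^{-2/\min(d,2k)}\big)\ . \ee
We shall see that, whenever $k<d$, the worst-case rate lies strictly between the two.

One may also try to improve the method by choosing another interpolation (\ref{interpol}). Every interpolation produces a plan which is a sum of $m$ product measures. So none has a smaller error than
\be\label{chi} \chi^m(\mu,\nu):=\inf\Big\{\int |x-y|^2d\pi\ ;\ \pi\in\Pi(\mu,\nu)\text{ is a sum of $m$ nonnegative product measures}\Big\}-c(\mu,\nu)\ , \ee
the error of {\it low-rank optimal transport} \cite{Fo,SC}.

\subsection{The exponents}
Let $\El(k,n)$ and $\Eu(k,n)$ be the functions of $n\ge0$ which are affine between consecutive multiples of $k$ and take the following values at these multiples:
$$\begin{array}{c|cccccccc}
n/k&0&1&2&3&4&5&6&\ldots\\ \hline
\El/k&0&1/2&2/3&3/4&4/5&5/6&6/7&\ldots\\
\Eu/k&0&1/2&2/3&3/4&5/6&7/8&11/12&\ldots
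\end{array}$$
Precisely, for an integer $n$ split as $n=n_1+\dots+n_k$ into nonnegative integers differing by at most $1$,
\be\label{Elow} \El(k,n)=\sum_{j=1}^k\frac{n_j}{n_j+1}\ , \ee
while
\be\label{Eup} \Eu(k,n)=\min\Big\{\frac n2,\ e_0(k,n),\ e_1(k,n),\ldots\Big\}\ ,\qquad e_q(k,n):=k-\frac{(2q+4)k-n}{3\cdot 2^{q+1}}\ . \ee
The lines in (\ref{Eup}) have decreasing slopes, and consecutive ones cross at $n=k,2k,4k,6k,\ldots$. Note that $\El=\Eu$ for $n\le3k$.

We prove, for all $1\le k\le d$ and $m\geq 1$,
\be\label{main1} C^{-1}m^{-2/(k+\El(k,d-k))}\ \le\ \sup_{\mu,\nu\in\M_k}\phi^m(\mu,\nu)\ \le\ Cm^{-2/(k+\Eu(k,d-k))}\ , \ee
\be\label{main2} C^{-1}m^{-1/\El(k,d)}\ \le\ \sup_{\mu,\nu\in\M_k}\chi^m(\mu,\nu)\ \le\ Cm^{-1/\Eu(k,d)}\ . \ee
{\it The exponents in (\ref{main1}) agree if $d\le4k$, and those in (\ref{main2}) agree if $d\le3k$.} If, in addition, $k$ divides $d$, the two rates are $m^{-2/(2k-k^2/d)}$ and $m^{-1/k-1/d}$. Here are some of the exponents $\beta$ in $m^{-\beta}$:
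$$\begin{array}{l|cccc}
&\text{estimate (\ref{old})}&\sup\phi^m&\sup\chi^m&\mu=\nu\\ \hline
\text{curves in }\R^2&1&4/3&3/2&2\\
\text{curves in }\R^3&1&6/5&4/3&2\\
\text{curves in }\R^4&1&8/7&\text{in }[6/5,5/4]&2\\
\text{surfaces in }\R^3&2/3&4/5&6/7&1
\end{array}$$

The upper bound in (\ref{main2}) is achieved by an explicit interpolation in which each center carries a matrix. For $k<d\le 3k$ it beats the midpoint interpolation by a power of $m$ in the worst case, and no interpolation has a better rate.

For larger $d$ we do not determine the rates in $\M_k$. Still, $\Eu(k,n)<k$ for each $n$, while $\El(k,n)\to k$ as $n\to\infty$. Hence $m^{-1/k}$ can be improved in every fixed dimension, but it is the best power valid in all dimensions. We also show that $\Eu(k,d)$ is the exact exponent for $\chi^m$ in {\it every} dimension if the covering bound is assumed only down to the square root of the required error.

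\subsection{The method}
A center with a matrix serves a cell of the form $U\times\delta U^\circ$ with error $O(\delta)$, where $U$ is an ellipsoid and $U^\circ$ its polar. We cover the support of an optimal plan by such cells, adapted to a smoothing of the convex potential. A volume argument bounds the number of cells of a given shape that meet a product of two balls. Each pair of radii handles some shapes well and others badly, and H\"older's inequality combines several pairs into a bound for all shapes.

The delicate point is that both supports are thin. A point of the plan may be far from the middle of its cell, in either variable, and then the covering numbers say nothing about the position of the cell. Lemma \ref{proj} selects a cell whose middle is close to the point in both variables at once.

\subsection{Structure of the paper}
In section \ref{secpart} we recall the formulation by partitions and introduce the new interpolation. Section \ref{secsmooth} is devoted to the smoothing, and section \ref{secflat} to the counting of cells (Theorem \ref{count}).

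In section \ref{secup} we deduce the upper bounds in (\ref{main1}, \ref{main2}) (Theorems \ref{upchi}, \ref{upphi}). In section \ref{seclow} we prove the lower bounds (Theorem \ref{low}), and show that a fixed pair of measures attains each of them for all $m$, up to a logarithmic factor. Related work is discussed in section \ref{seccomp}.

\subsection{Notations and standing assumptions}
\begin{enumerate}
\item $B$ is the closed unit ball of $\R^d$. The measures $\mu,\nu$ are probability measures supported in $B$. We write $s_+=\max(s,0)$, and $|W|$ for the Lebesgue measure of a set $W$.
\item $\M_k^\varepsilon$ is defined as $\M_k$, but the covering bound is required only for $\varepsilon\le r\le1$.
\item We assume $A\ge A_0(d)$, where $A_0(d)$ is large enough for the examples of section \ref{seclow}.
\item $C$ denotes positive constants depending only on $d$. In section \ref{secup} and in (\ref{main1}, \ref{main2}) they may depend on $A$ as well.
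\item $\delta\in(0,1)$ is the required accuracy.
\item In (\ref{interpol}), $Z$ is any set, and $c^{(1)}(\cdot,z)$, $c^{(2)}(z,\cdot)$ are continuous.
\end{enumerate}

\section{Partitions and interpolations}\label{secpart}
\begin{defi}
A partition of $(\mu,\nu)$ indexed by $Z_m$ is a family of nonnegative measures $\mu_z,\nu_z$, $z\in Z_m$, such that $\sum\mu_z=\mu$, $\sum\nu_z=\nu$, and $\mu_z,\nu_z$ have the same mass $r_z$. Indices with $r_z=0$ are omitted from all sums.
\end{defi}
The plans $\sum r_z^{-1}\mu_z\otimes\nu_z$ are exactly those admitted in (\ref{chi}).
\begin{lemma}[{\cite[Lemma 2.2]{Wo}}]\label{part}
For any interpolation and any $Z_m\subset Z$,
$$ c^{Z_m}(\mu,\nu)=\min\sum_{z\in Z_m}r_z^{-1}\iint\big(c^{(1)}(x,z)+c^{(2)}(z,y)\big)\mu_z(dx)\nu_z(dy)\ , $$
where the minimum is over all partitions.
\end{lemma}
Since $c^{(1)}+c^{(2)}\ge c$, it follows that $c^{Z_m}(\mu,\nu)-c(\mu,\nu)\ge\chi^m(\mu,\nu)$ for every interpolation, as claimed in the introduction.

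\begin{defi}
The centers of the {\em elliptic interpolation} are the triples $z=(\xi,\eta,H)$, where $\xi,\eta\in\R^d$ and $H$ is a symmetric positive definite matrix. Its costs are
$$ c^{(1)}(x,z)=|x-\eta|^2+|H(x-\xi)|^2\ ,\qquad c^{(2)}(z,y)=|\xi-y|^2-|\xi-\eta|^2+|H^{-1}(y-\eta)|^2\ . $$
Its error for the best $m$ centers is denoted by $\tilde\phi^m(\mu,\nu)$.
\end{defi}
Expanding the squares we get
\be\label{ell} c^{(1)}(x,z)+c^{(2)}(z,y)=|x-y|^2+|H(x-\xi)+H^{-1}(y-\eta)|^2\ , \ee
so (\ref{interpol}) holds.

We also use the following standard fact \cite[Chapter 2]{Vi}. The support $\Gamma$ of an optimal plan is cyclically monotone, hence contained in the graph of $\partial\varphi$ for a convex function $\varphi$. Rockafellar's construction gives $\varphi$ as a supremum of affine functions with slopes in $B$, so we may take it finite on $\R^d$.

\section{Smoothing of the potential}\label{secsmooth}
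In this section and the next, $\varphi:\R^d\to\R$ is convex, and $\Lambda\subset B\times\R^d$ is a compact subset of the graph of $\partial\varphi$. Let
\be\label{G} G(x,y):=\varphi(x)-x\cdot y+\max_{x'\in B}\big(x'\cdot y-\varphi(x')\big)\ . \ee
Then $G\ge0$ on $B\times\R^d$, $G=0$ on $\Lambda$, and
\be\label{four} G(x,y')+G(x',y)-G(x,y)-G(x',y')=(x-x')\cdot(y-y')\ . \ee
For $\sigma\in\R^d$ let $X_\sigma$ be a random point of $B$ with density proportional to $e^{-G(x,\sigma)/\delta}$. Let $F(\sigma)$ be its mean and $\Sigma(\sigma)$ its covariance matrix, which is positive definite. Define a pair of dual norms by
$$ \|v\|_\sigma:=\delta^{-1}|\Sigma(\sigma)^{1/2}v|\ ,\qquad \|v\|^*_\sigma:=\delta\,|\Sigma(\sigma)^{-1/2}v|\ . $$
The function $\Psi(\sigma):=\log\int_Be^{(x\cdot\sigma-\varphi(x))/\delta}dx$ is smooth and convex, with
\be\label{Psi} F=\delta\nabla\Psi\ ,\qquad D^2\Psi(\sigma)[v,v]=\|v\|_\sigma^2\ . \ee
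In particular, for each $\kappa>0$ the map $\sigma\mapsto F(\sigma)+\kappa\sigma$ is the gradient of a strongly convex function, hence a homeomorphism of $\R^d$.

\begin{lemma}\label{smooth}
There is $\rho=\rho(d)>0$ such that, for all $\sigma,v\in\R^d$:
\begin{description}
\item{i)} $\Ex\, G(X_\sigma,\sigma)\le C\delta$.
\item{ii)} $\|x-F(\sigma)\|^*_\sigma\le C(\delta+G(x,\sigma))$ for every $x\in B$.
\item{iii)} $\delta\|v\|_\sigma\le C\,\Ex|v\cdot X_\sigma-s|$ for every $s\in\R$.
\item{iv)} If $\|e\|_\sigma\le\rho$ then $\frac12\|v\|_\sigma\le\|v\|_{\sigma+e}\le2\|v\|_\sigma$, and
\be\label{bilip} e\cdot\big(F(\sigma+e)-F(\sigma)\big)\ge\frac\delta4\|e\|_\sigma^2\ ,\qquad \|F(\sigma+e)-F(\sigma)\|_\sigma^*\le4\delta\|e\|_\sigma\ . \ee
\end{description}
\end{lemma}
\begin{proof}
Write $X=X_\sigma$ and $\gamma=G(\cdot,\sigma)/\delta$. The function $\gamma$ is convex and continuous on $B$, and attains its minimum $0$ at some $x_0$. The set $W:=\{x\in B;\ \gamma(x)\le1\}$ is a convex body, and by convexity
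\be\label{level} \{x\in B;\ \gamma(x)\le s\}\subset x_0+s(W-x_0)\qquad\text{for }s\ge1\ . \ee
Hence $\int_B(1+\gamma)^3e^{-\gamma}\le C|W|$, while $\int_Be^{-\gamma}\ge|W|/3$. It follows that $\Ex(1+\gamma(X))^3\le C$, which gives (i). It also follows that the density of $X$ is at least $1/(C|W|)$ on $W$.

Let $v\neq0$ and $L:=\max_Wv\cdot x-\min_Wv\cdot x$. By (\ref{level}),
\be\label{third} |v\cdot(x-x_0)|\le L(1+\gamma(x))\ \text{ on }B\ ,\qquad\text{so}\qquad \Ex|v\cdot(X-x_0)|^3\le CL^3\ . \ee
Contract $W$ by the factor $1/3$ towards a minimizer of $v\cdot x$ on $W$, and also towards a maximizer. Each of the two copies has probability at least $1/C$, and the ranges of $v\cdot x$ on them are $L/3$ apart. For any $s$ we thus have $|v\cdot x-s|\ge L/6$ on one of the copies, so
\be\label{first} \Ex|v\cdot X-s|\ge L/C\ . \ee
By (\ref{third}, \ref{first}) the standard deviation $\delta\|v\|_\sigma$ of $v\cdot X$ lies between $L/C$ and $CL$. Now (\ref{first}) gives (iii). From (\ref{third}) we get $|v\cdot(x-F(\sigma))|\le CL(1+\gamma(x))$, which gives (ii).

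The third derivative of $\Psi$ is $\delta^{-3}$ times the third central moment of $X$. So (\ref{third}) and H\"older's inequality imply $|D^3\Psi(\sigma)[v,v,e]|\le C\|v\|_\sigma^2\|e\|_\sigma$ at every point $\sigma$. That is, for $v,e\ne0$,
$$ \Big|\frac d{ds}\log\|v\|_{\sigma+se}\Big|\le C\|e\|_{\sigma+se}\ . $$
For $v=e$ this says that $1/\|e\|_{\sigma+se}$ is $C$-Lipschitz in $s$. If $\|e\|_\sigma\le\rho$ and $2C\rho\le\log2$, we obtain $\|e\|_{\sigma+se}\le2\rho$ for $0\le s\le1$. Then $\log\|v\|_{\sigma+se}$ varies by at most $\log 2$ on this interval, which is the comparison of norms. Finally, (\ref{bilip}) follows by integrating $DF=\delta D^2\Psi$ along the segment and using the Cauchy--Schwarz inequality.
\end{proof}

We now attach to each point of $\Lambda$ a point of the graph of $F$ which is close to it both in the Euclidean norm and in the local norms.
\begin{lemma}\label{proj}
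Fix $\theta\in[0,1]$. For each $p=(x,y)\in\Lambda$ there is $\sigma=\sigma_p\in\R^d$ such that
\be\label{eucl} |x-F(\sigma)|\le C\delta^\theta\ ,\qquad |y-\sigma|\le C\delta^{1-\theta}\ , \ee
\be\label{local} \|x-F(\sigma)\|_\sigma^*\le C\delta\ ,\qquad \|y-\sigma\|_\sigma\le C\ . \ee
\end{lemma}
\begin{proof}
Let $\kappa=\delta^{2\theta-1}$ and let $\sigma$ solve $F(\sigma)+\kappa\sigma=x+\kappa y$. By (\ref{four}) and $G(x,y)=0$,
\be\label{id} G(X_\sigma,y)+G(x,\sigma)-G(X_\sigma,\sigma)=(X_\sigma-x)\cdot(\sigma-y)\ . \ee
The expectation of the right side is $-\kappa|\sigma-y|^2$. So, by Lemma \ref{smooth}-(i),
\be\label{three} \Ex\, G(X_\sigma,y)+G(x,\sigma)+\kappa|\sigma-y|^2\le C\delta\ . \ee
All three terms are nonnegative. The bound on the last one gives (\ref{eucl}), since $x-F(\sigma)=\kappa(\sigma-y)$. The bound on the second, with Lemma \ref{smooth}-(ii), gives the first part of (\ref{local}). By (\ref{id}, \ref{three}) we also have $\Ex|(X_\sigma-x)\cdot(\sigma-y)|\le C\delta$. Lemma \ref{smooth}-(iii) with $v=\sigma-y$ then gives the second part.
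\end{proof}

\section{Flat partitions}\label{secflat}
\begin{defi}\noindent
\begin{description}
\item{i)} A set $Q\subset\R^d\times\R^d$ is {\em $\varepsilon$-flat} if there is a symmetric positive definite $H$ such that
$$ |H(x-x')|^2+|H^{-1}(y-y')|^2\le\varepsilon\qquad\text{for all }(x,y),(x',y')\in Q\ . $$
In that case $(x-x')\cdot(y-y')\le\varepsilon$ on $Q$.
\item{ii)} For an interval $I=[a,b]$ let $\tau_I(t):=\min(t-a,b-t)_+$ be the {\em tent} over $I$.
\item{iii)} An {\em $I$-box} is the product of a ball of radius $\delta^a$ and a ball of radius $\delta^{1-b}$. The least number of $I$-boxes covering $\Lambda$ is denoted by $N(\Lambda,I)$.
\end{description}
\end{defi}

\begin{theorem}\label{count}
Let $I_j\subset[0,1]$ be finitely many closed intervals with a common point. Let $\lambda_j>0$, $\sum\lambda_j=1$, and
$$ h:=\max_{t\in\R}\sum_j\lambda_j\tau_{I_j}(t)\ . $$
Then $\Lambda$ has a partition into at most
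\be\label{bound} C\delta^{-dh}\prod_jN(\Lambda,I_j)^{\lambda_j} \ee
Borel sets, each of them $C\delta$-flat.
\end{theorem}
\begin{proof}
Apply Lemma \ref{proj} with the common point $\theta$, and let
$$ {\cal E}_p:=\{\sigma\ ;\ \|\sigma-\sigma_p\|_{\sigma_p}<\rho\}\ . $$
Write the eigenvalues of $\Sigma(\sigma_p)^{1/2}$ as $\delta^{t_1(p)},\ldots,\delta^{t_d(p)}$, with $t_i(p)\in\R$. Let ${\cal P}\subset\Lambda$ be any finite set for which the ellipsoids ${\cal E}_p$, $p\in{\cal P}$, are disjoint.

{\it Step 1: one interval.} We claim that, for $I=[a,b]\ni\theta$,
\be\label{one} \sum_{p\in{\cal P}}\delta^{\sum_i\tau_I(t_i(p))}\le CN(\Lambda,I)\ . \ee
Consider the homeomorphism $T(\sigma):=\delta^{-a}F(\sigma)+\delta^{b-1}\sigma$ of $\R^d$. Fix $p$, and use orthonormal coordinates in which $\Sigma(\sigma_p)^{1/2}={\rm diag}(\delta^{t_i})$. For $\sigma\in\partial{\cal E}_p$ set
$$ w_i:=\delta^{t_i-1}(\sigma-\sigma_p)_i\ ,\qquad \zeta_i:=\delta^{-t_i}\big(F(\sigma)-F(\sigma_p)\big)_i\ . $$
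Then $|w|=\rho$, and (\ref{bilip}) reads $w\cdot\zeta\ge\rho^2/4$, $|\zeta|\le4\rho$. Moreover
$$ \big(T(\sigma)-T(\sigma_p)\big)_i=\delta^{t_i-a}\zeta_i+\delta^{b-t_i}w_i=\beta_i\omega_i\ ,\qquad \beta_i:=\delta^{t_i-a}+\delta^{b-t_i}\ , $$
where $\omega_i$ is a convex combination of $\zeta_i$ and $w_i$. If $w_i\zeta_i>0$ then $|\omega_i|\ge\min(|w_i|,|\zeta_i|)$. So in all cases $w_i\zeta_i\le|\omega_i|(|w_i|+|\zeta_i|)$. Summing over $i$ we get $\rho^2/4\le5\rho|\omega|$, that is, $|\omega|\ge\rho/20$.

Thus $T(\partial{\cal E}_p)$ does not meet the open ellipsoid with center $T(\sigma_p)$ and semi-axes $\rho\beta_i/20$. This ellipsoid is connected and meets $T({\cal E}_p)$, so it is contained in $T({\cal E}_p)$. Let $D_p$ be its intersection with the unit ball around $T(\sigma_p)$. The sets $D_p$, $p\in{\cal P}$, are disjoint, and
$$ |D_p|\ge C^{-1}\prod_i\min(1,\beta_i)\ge C^{-1}\delta^{\sum_i\tau_I(t_i(p))}\ . $$
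Suppose $p$ lies in the $I$-box centered at $(x_*,y_*)$. Since $a\le\theta\le b$, (\ref{eucl}) shows that $D_p$ lies in the ball of radius $C$ around $\delta^{-a}x_*+\delta^{b-1}y_*$. Comparing volumes and summing over the boxes of a cover, we obtain (\ref{one}).

{\it Step 2: all the intervals.} For each $p$ we have $\sum_j\lambda_j\sum_i\tau_{I_j}(t_i(p))\le dh$. By H\"older's inequality and (\ref{one}),
$$ \delta^{dh}\,\#{\cal P}\le\sum_{p\in{\cal P}}\prod_j\Big(\delta^{\sum_i\tau_{I_j}(t_i(p))}\Big)^{\lambda_j}\le C\prod_jN(\Lambda,I_j)^{\lambda_j}\ . $$
So $\#{\cal P}$ is bounded by (\ref{bound}).

{\it Step 3: the partition.} Choose ${\cal P}$ of maximal cardinality. For any $p'=(x',y')\in\Lambda$ there are then $p=(x,y)\in{\cal P}$ and a point $\sigma\in{\cal E}_p\cap{\cal E}_{p'}$. By Lemma \ref{smooth}-(iv) the norms at $\sigma_p$ and at $\sigma_{p'}$ agree up to a factor $4$, and so do their duals. Apply (\ref{bilip}, \ref{local}) and the triangle inequality along the chains
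$$ y,\ \sigma_p,\ \sigma,\ \sigma_{p'},\ y'\qquad\text{and}\qquad x,\ F(\sigma_p),\ F(\sigma),\ F(\sigma_{p'}),\ x'\ . $$
We get $\|y'-y\|_{\sigma_p}\le C$ and $\|x'-x\|^*_{\sigma_p}\le C\delta$. With $H_p:=\delta^{1/2}\Sigma(\sigma_p)^{-1/2}$ this means
$$ |H_p(x'-x)|^2+|H_p^{-1}(y'-y)|^2\le C\delta\ . $$
For each $p\in{\cal P}$ the points $p'\in\Lambda$ satisfying this inequality form a closed $4C\delta$-flat set. These sets cover $\Lambda$, and successive differences turn the cover into a partition.
\end{proof}

\section{Upper estimates}\label{secup}
Let $\pi$ be an optimal plan for $\mu,\nu\in\M_k$, and $\Gamma$ its support. Covering the two supports separately, we get for $I=[a,b]\subset[0,1]$
\be\label{boxes} N(\Gamma,I)\le A^2\delta^{-ka-k(1-b)}=A^2\delta^{-k(1-|I|)}\ . \ee
With such a bound for each $I_j$, the number (\ref{bound}) is at most $C\delta^{-V}$, where
$$ V:=k\Big(1-\sum_j\lambda_j|I_j|\Big)+dh\ . $$
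We call $V$ the {\it value} of the weighted family $(I_j,\lambda_j)$.

\subsection{Choice of the scales}
\begin{lemma}\label{scales}\noindent
\begin{description}
\item{a)} There is a weighted family of subintervals of $[0,1]$, all containing $1/2$, with $V\le\Eu(k,d)$.
\item{b)} There is a weighted family of subintervals of $[0,1]$, all containing $3/4$ and with midpoints at least $1/2$, with $V\le\frac12\big(k+\Eu(k,d-k)\big)$.
\end{description}
\end{lemma}
\begin{proof}
We give a family for each term of the minimum (\ref{Eup}).

a) The single interval $[0,1]$ has $V=d/2$. Next let $q\ge0$ and $g=2^{-q-1}$. Take
\begin{itemize}
\item $[\frac12-g,\frac12+g]$, with weight $\frac13$;
\item $[\frac12-2^ig,\frac12]$ and $[\frac12,\frac12+2^ig]$, each with weight $2^{-i}/3$, for $1\le i\le q$;
\item $[0,\frac12]$ and $[\frac12,1]$, as two further members, each with weight $2^{-q}/3$.
\end{itemize}
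The weights add up to $1$, and $\sum\lambda_j|I_j|=(2q+4)g/3$. All the tents vanish outside $[0,1]$. Let $t\in[0,1]$ and $s=|t-\frac12|$. The contribution of the first two items to $3\sum\lambda_j\tau_{I_j}(t)$ telescopes:
$$ (g-s)_++\sum_{i=1}^q2^{-i}\Big[(2^ig-s)_+-2(2^{i-1}g-s)_+\Big]=2^{-q}\Big(\frac12-s\Big)\ . $$
The last item contributes at most $2^{-q}s$. Hence $h\le g/3$ and $V\le e_q(k,d)$.

b) The intervals $[0,1]$ and $[\frac12,1]$ with equal weights have mean length $3/4$ and $h=1/4$. So $V=(k+d)/4=\frac12(k+\frac{d-k}2)$.

Next take the family of part (a), and replace $[0,\frac12]$ in the last item by $[-\frac12,\frac12]$. The mean length becomes $(2q+5)g/3$. We still have $h\le g/3$: the estimate for $t\in[0,1]$ is unchanged, and for $t<0$ only the new tent is present, with weighted height at most $g/3$. Now apply $t\mapsto(1+t)/2$ to all the intervals. The new intervals are placed as required, and both the mean length and $h$ are halved. Thus
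$$ V\le k-\frac g6\big((2q+5)k-d\big)=\frac12\big(k+e_q(k,d-k)\big)\ . $$
\end{proof}

\subsection{The elliptic interpolation}
\begin{theorem}\label{upchi}
If $\mu,\nu\in\M_k^{\sqrt\delta}$ and $m\ge C\delta^{-\Eu(k,d)}$, then $\chi^m(\mu,\nu)\le\tilde\phi^m(\mu,\nu)\le C\delta$. In particular, if $\mu,\nu\in\M_k$ then for all $m\ge1$
$$ \chi^m(\mu,\nu)\le\tilde\phi^m(\mu,\nu)\le Cm^{-1/\Eu(k,d)}\ . $$
\end{theorem}
\begin{proof}
If $1/2\in I$ then both radii of an $I$-box are at least $\sqrt\delta$, so (\ref{boxes}) holds for $\mu,\nu\in\M_k^{\sqrt\delta}$ as well. By Theorem \ref{count} and Lemma \ref{scales}-(a), $\Gamma$ splits into at most $C\delta^{-\Eu(k,d)}$ sets which are $C\delta$-flat. For each of them take the center $(\xi,\eta,H)$, where $(\xi,\eta)$ is one of its points and $H$ is its matrix. By (\ref{ell}), $c^{Z_m}\le c+C\delta$ on $\Gamma$. Integrating with respect to $\pi$ gives the first claim.

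For the second, choose $\delta$ with $C\delta^{-\Eu(k,d)}=m$. This is possible when $m>C$. For smaller $m$ use the single center $(0,0,{\rm Id})$, whose error is at most $4$.
\end{proof}

\subsection{The midpoint interpolation}
Here the part of $\mu$ served by one center must also be small in the Euclidean norm, and so must the part of $\nu$. We make one partition for each requirement. Their common refinement could be too large, so we combine them by changing the plan.
\begin{theorem}\label{upphi}
If $\mu,\nu\in\M_k$ then for all $m\ge1$
$$ \phi^m(\mu,\nu)\le Cm^{-2/(k+\Eu(k,d-k))}\ . $$
\end{theorem}
\begin{proof}
Let $\Gamma$ lie in the graph of $\partial\varphi$ and let $G$ be given by (\ref{G}). The function $|x-y|^2-2G(x,y)$ is a function of $x$ plus a function of $y$, and $G=0$ on $\Gamma$. Hence its integral with respect to any plan is $c(\mu,\nu)$.

The set $\Lambda:=\{(x,x+y);\ (x,y)\in\Gamma\}$ lies in the graph of $\partial(\varphi+|\cdot|^2/2)$. If the midpoint of $I=[a,b]$ is at least $1/2$ then $\delta^a\le\delta^{1-b}$. In that case the image of an $I$-box under $(x,y)\mapsto(x,x+y)$ is covered by $C$ $I$-boxes, so $N(\Lambda,I)\le CN(\Gamma,I)$. Apply Theorem \ref{count} to $\Lambda$, with the family of Lemma \ref{scales}-(b). We get a Borel partition $\{U_i\}$ of $\Gamma$ into at most
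$$ M:=C\delta^{-(k+\Eu(k,d-k))/2} $$
sets, on each of which $(x-x')\cdot(x+y-x'-y')\le C\delta$. By (\ref{four}) this means
\be\label{U} |x-x'|^2+G(x,y')+G(x',y)\le C\delta\qquad\text{for }(x,y),(x',y')\in U_i\ . \ee
Exchanging the roles of $\mu$ and $\nu$, we get a second partition $\{U'_j\}$ of $\Gamma$ into at most $M$ sets, with
\be\label{U2} |y-y'|^2+G(x,y')+G(x',y)\le C\delta\qquad\text{for }(x,y),(x',y')\in U'_j\ . \ee

Consider the nonnegative matrices $(r_{ij})$ with row sums $\pi(U_i)$ and column sums $\pi(U'_j)$, such that $r_{ij}=0$ whenever $U_i\cap U'_j=\emptyset$. They form a polytope, which contains the matrix $\pi(U_i\cap U'_j)$. Let $(r_{ij})$ be a vertex. As there are at most $2M$ row and column constraints, it has at most $2M$ nonzero entries.

For each nonzero entry pick $(\xi,\eta)\in U_i\cap U'_j$ and set $z_{ij}:=(\xi+\eta)/2$. Let $\mu_{ij}$ be the first marginal of $\pi|_{U_i}$, and $\nu_{ij}$ the second marginal of $\pi|_{U'_j}$, both rescaled to have mass $r_{ij}$. This is a partition of $(\mu,\nu)$. By (\ref{four}),
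$$ 2G(x,y)+|x+y-2z_{ij}|^2=2G(x,\eta)+|x-\xi|^2+2G(\xi,y)+|y-\eta|^2\ . $$
By (\ref{U}, \ref{U2}) the right side is at most $C\delta$ for $\mu_{ij}\otimes\nu_{ij}$-almost every $(x,y)$. Pieces with the same center may be merged without changing the sum in Lemma \ref{part}. That lemma and (\ref{mid}) now give $\phi^m\le C\delta$ for $m\ge2M$. We conclude by choosing $\delta$ as in the previous proof, and the single center $0$ for small $m$.
\end{proof}

\section{Lower estimates}\label{seclow}
All the lower bounds come from the following observation.
\begin{lemma}\label{atoms}
Let $\mu,\nu$ be purely atomic, with sets of atoms $K,L$. Let $u_1,u_2$ be bounded functions such that $S(x,y):=|x-y|^2-u_1(x)-u_2(y)$ is nonnegative on $K\times L$ and vanishes almost everywhere for some plan. Let $K'\subset K$ consist of $M$ atoms of mass $w/M$ each, let $\varepsilon>0$ and $m\le M/2$.
\begin{description}
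\item{a)} If for each $y\in L$ at most one $x\in K'$ has $S(x,y)<\varepsilon$, then $\chi^m\ge\varepsilon w/2$.
\item{b)} If for each $y\in L$ and $z\in\R^d$ at most one $x\in K'$ has $S(x,y)+|x+y-2z|^2<\varepsilon$, then $\phi^m\ge\varepsilon w/2$.
\end{description}
\end{lemma}
\begin{proof}
The assumptions imply $c(\mu,\nu)=\int u_1d\mu+\int u_2d\nu$. Let $S_z=S$ in case (a), and $S_z=S+|x+y-2z|^2$ in case (b). By (\ref{chi}), or by Lemma \ref{part} and (\ref{mid}), the error in question is the infimum of the sums $\sum_zr_z^{-1}\iint S_z\,d\mu_zd\nu_z$ over partitions with at most $m$ indices. Since $\mu_z\le\mu$, we have for each $y\in L$
$$ \int S_z(x,y)\mu_z(dx)\ge\varepsilon\big(\mu_z(K')-w/M\big)\ . $$
Averaging over $\nu_z/r_z$ and summing over $z$, we get at least $\varepsilon w(1-m/M)$.
\end{proof}

\subsection{Anisotropic grids}
Assign to each coordinate $i$ a pair $(\alpha_i,\ell_i)$, $\ell_i>0$, such that the intervals
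$$ J_i^-:=[\alpha_i-\ell_i,\alpha_i]\ ,\qquad J_i^+:=[\alpha_i,\alpha_i+\ell_i] $$
lie in $[0,1]$. Declare each coordinate either {\it active} or {\it passive}. For each integer vector $p$ with $0\le p_i<\delta^{-\ell_i}$ define $x(p),y(p)\in B$ by
$$ x_i(p):=\frac{\delta^{\alpha_i}p_i}d\ ,\qquad y_i(p):=\begin{cases}\delta^{1-\alpha_i}p_i/d&\text{if $i$ is active,}\\0&\text{if $i$ is passive.}\end{cases} $$
Let $\mu,\nu$ be the laws of $x(p),y(p)$ for a uniformly distributed $p$. We call $(\mu,\nu)$ a {\it grid pair}, and $E:=\sum_i\ell_i$ its {\it size}.

\begin{lemma}\label{grid}
Let $(\mu,\nu)$ be a grid pair and $m\le\frac12\delta^{-E}$.
\begin{description}
\item{i)} $\phi^m(\mu,\nu)\ge\delta/(8d^2)$. If all coordinates are active then $\chi^m(\mu,\nu)\ge\delta/(8d^2)$ too.
\item{ii)} For $a\ge0$ the support of $\mu$ is covered by $C\delta^{-\sum_i|J_i^-\cap[0,a]|}$ balls of radius $\delta^a$. For $b\le1$ the support of $\nu$ is covered by $C\delta^{-\sum_{i\ {\rm active}}|J_i^+\cap[b,1]|}$ balls of radius $\delta^{1-b}$.
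\end{description}
\end{lemma}
\begin{proof}
i) Let $u_1(x(p)):=|x(p)|^2-x(p)\cdot y(p)$ and $u_2(y(p)):=|y(p)|^2-x(p)\cdot y(p)$. These are well defined, since $x(p)\cdot y(p)$ depends only on the active coordinates of $p$. We have $|u_1|,|u_2|\le1$ and
$$ S(x(p),y(p'))=\frac\delta{d^2}\sum_{i\ {\rm active}}(p_i-p_i')^2\ , $$
which vanishes on the plan $p=p'$. Put $\varepsilon=\delta/(4d^2)$. Given $y$, the inequality $S(x(p),y)<\varepsilon$ determines the active coordinates of $p$. Given $z$ as well, $|x(p)+y-2z|^2<\varepsilon$ determines the passive ones, provided that they have $\alpha_i\le1/2$, since their spacing is then at least $2\sqrt\varepsilon$. {\it We impose $\alpha_i\le 1/2$ on passive coordinates as part of the definition of a grid pair}; all the passive coordinates used below have $\alpha_i=1/2$. Since $\mu$ has at least $\delta^{-E}$ atoms of equal mass, Lemma \ref{atoms} applies with $w=1$.

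ii) The $i$-th coordinate of $x(p)$ takes at most $2\delta^{-\ell_i}$ values, in an interval of length $\delta^{\alpha_i-\ell_i}$. So they are covered by
$$ C\min\big(\delta^{-\ell_i},\max(1,\delta^{\alpha_i-\ell_i-a})\big)=C\delta^{-|J_i^-\cap[0,a]|} $$
intervals of length $\delta^a/d$. Take the product over $i$. The proof for $\nu$ is the same.
\end{proof}

\begin{theorem}\label{low}
For every $m\ge1$:
\begin{description}
\item{a)} There are $\mu,\nu\in\M_k$ with $\chi^m(\mu,\nu)\ge C^{-1}m^{-1/\El(k,d)}$.
\item{b)} There are $\mu,\nu\in\M_k$ with $\phi^m(\mu,\nu)\ge C^{-1}m^{-2/(k+\El(k,d-k))}$.
\end{description}
Each of these measures is supported on the image of a $C$-Lipschitz map $[0,1]^k\to B$.
\end{theorem}
\begin{proof}
Split the $d$ coordinates into $k$ groups whose cardinalities differ by at most $1$.

a) In a group of $n$ coordinates let all be active, with
$$ (\alpha_i,\ell_i)=\Big(\frac i{n+1},\ \frac1{n+1}\Big)\ ,\qquad 1\le i\le n\ . $$
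By (\ref{Elow}) the size is $E=\El(k,d)$.

b) In a group of $n+1$ coordinates let one be passive, with $(\alpha,\ell)=(\frac12,\frac12)$. Let the others be active, with
$$ (\alpha_i,\ell_i)=\Big(\frac12+\frac i{2(n+1)},\ \frac1{2(n+1)}\Big)\ ,\qquad 1\le i\le n\ . $$
The size is $E=\frac12(k+\El(k,d-k))$.

In both cases the intervals $J_i^-$ of one group tile an initial segment of $[0,1]$, and the intervals $J_i^+$ of its active coordinates tile a final segment. By Lemma \ref{grid}-(ii), $\mu,\nu\in\M_k$. The estimates follow from Lemma \ref{grid}-(i) with $\delta=(2m)^{-1/E}$.

For the last claim, order the coordinates of a group by increasing $\alpha_i$, and join the points of the corresponding factor of the $x$-grid in lexicographic order. There are at most $2^d\delta^{-\alpha_i}$ steps in which $i$ is the first coordinate to change, and each has length at most $\delta^{\alpha_i}$. So the factor lies on a curve of length at most $d2^d$. The support of $\mu$ lies in the product of these $k$ curves. For $\nu$ use the reverse order of the active coordinates.
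\end{proof}
Theorems \ref{upchi}, \ref{upphi} and \ref{low} together prove (\ref{main1}, \ref{main2}).

\subsection{A fixed pair of measures}
The asymptotic questions of \cite{Wo} concern a pair which does not depend on $m$. This restriction does not change the exponents of Theorem \ref{low}.
\begin{theorem}\label{fixed}
For each part of Theorem \ref{low} there is one pair $\mu,\nu\in\M_k$ which satisfies its inequality for all $m\ge2$, with an additional factor $(\log m)^{-6}$ on the right.
\end{theorem}
\begin{proof}
Fix a unit vector $v$. For $j\ge1$ take the grid pair from the proof of Theorem \ref{low} with $\delta=2^{-j}$, and move both measures by the map $x\mapsto v/(2j)+\rho_jx$, where $\rho_j=1/(100j^2)$. Call the result the $j$-th block. Let $\mu,\nu$ be the mixtures of the blocks with weights $w_j=1/(j(j+1))$.

The blocks with $\rho_j\ge r$ are covered by $C\sum_j(\rho_j/r)^k\le Cr^{-k}$ balls of radius $r$. The remaining blocks and the limit point $0$ lie within distance $r$ of a unit segment, and need $C/r$ balls. So $\mu,\nu\in\M_k$.

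On the $j$-th block use the functions $u_1,u_2$ from the proof of Lemma \ref{grid}, multiplied by $\rho_j^2$. Within the block, $S$ is multiplied by $\rho_j^2$ as well. If $x,y$ lie in two different blocks, with indices $i<j$, then $|x-y|\ge\frac1{4i^2}-2\rho_i=23\rho_i$, so $S(x,y)\ge\rho_i^2\ge\rho_j^2$. Hence Lemma \ref{atoms} applies to the atoms $K'$ of the $j$-th block, with $w=w_j$ and $\varepsilon=\rho_j^22^{-j}/(4d^2)$. The error is thus at least $C^{-1}j^{-6}2^{-j}$ whenever $2m\le2^{jE}$. Take the least such $j$.
\end{proof}

\subsection{Finite resolution}
The first part of Theorem \ref{upchi} uses no information on the supports below the scale $\sqrt\delta$. It applies, for example, to $k$-dimensional data perturbed by noise of size at most $\sqrt\delta$. In this form it is sharp in every dimension.
\begin{theorem}\label{coarse}
For all $1\le k\le d$ and $\delta\in(0,1)$ there are $\mu,\nu\in\M_k^{\sqrt\delta}$ such that $\chi^m(\mu,\nu)\ge\delta/(8d^2)$ for all $m\le\frac12\delta^{-\Eu(k,d)}$.
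\end{theorem}
\begin{proof}
Split the coordinates into $k$ groups as before, and let all be active. Consider a group of $n=2q+1$ or $n=2q+2$ coordinates, and put $g=2^{-q-1}$. Give $2q$ of them the pairs
$$ (\alpha,\ell)=\big(\tfrac12\pm2^ig,\ 2^ig\big)\ ,\qquad 0\le i<q\ . $$
If $n$ is odd give the last one $(\frac12,g)$. If $n$ is even give the last two $(\frac12\pm\frac g3,\frac{2g}3)$.

The intervals $J_i^-$ of the group do not overlap inside $[0,\frac12]$, and the intervals $J_i^+$ do not overlap inside $[\frac12,1]$. By Lemma \ref{grid}-(ii), $\mu,\nu\in\M_k^{\sqrt\delta}$. The $\ell_i$ of the group add up to $1-g$ or $1-\frac{2g}3$, respectively, which equals $e_q(1,n)=\Eu(1,n)$. Since $\Eu(1,\cdot)$ is affine between consecutive integers, the size of the pair is $k\Eu(1,d/k)=\Eu(k,d)$. Now apply Lemma \ref{grid}-(i).
\end{proof}

\noindent{\bf Open problem:} Are the lower bounds in (\ref{main1}) for $d>4k$, and in (\ref{main2}) for $d>3k$, the true rates? By Theorem \ref{coarse}, a positive answer for (\ref{main2}) must use the covering bound at scales below $\sqrt\delta$.

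\section{Comparison with other error estimates}\label{seccomp}
The scheme of \cite{Wo} reappears as transshipment in Papadakis \cite{Pa}, and as transport through hubs in Forrow et al.\ \cite{Fo}. The closest earlier estimates are those of \cite[Section 5.2]{Wo}, discussed in the introduction, and those of Scetbon and Cuturi \cite[Section 3]{SC}. In the class $\M_k$ the latter give $\chi^m=O(m^{-1/(2k)})$ in general, and $O(m^{-1/k})$ when there is a Monge map. For a multiscale method on data of dimension $k$, Maggioni \cite{Ma} needs $O(\delta^{-k})$ cells for accuracy $\delta$ in general, and $O(\delta^{-k/2})$ under a quadratic growth condition on the reduced costs. These counts correspond to the rates $m^{-1/k}$ and $m^{-2/k}$. For $\phi^m$ and $\chi^m$, our results improve the first rate with no assumption on the plan, and show that the second fails in $\M_k$ whenever $k<d$. Our centers are constructed from an optimal plan, so we make no claim about the cost of computing them.

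Several tools are borrowed. The parametrization of a monotone set by $x+y$ is due to Minty \cite{Mi}, and was applied to convergence rates of regularized transport in \cite{CPT,EN}. Lemma \ref{smooth} collects known properties of log-concave measures. Its last part is the self-concordance of the log-Laplace transform, as used by Bubeck and Eldan \cite{BE}. The estimate (\ref{eucl}) is modelled on the Br{\o}ndsted--Rockafellar theorem \cite{BR}. Sparse vertices of transport polytopes, as in the proof of Theorem \ref{upphi}, also underlie the sparsity of discrete barycenters \cite{ABM}.

The ellipsoids ${\cal E}_p$ play the role of the Macbeath regions of a convex body. The idea of counting such regions either in the body or in its polar, according to their volume, is taken from Arya, Arya, da Fonseca and Mount \cite{AAFM}; see also \cite{AM}. Theorem \ref{count} differs in that it keeps track of each axis of the ellipsoids, and localizes the count in both variables at several pairs of scales. This is what allows the dimensions of the two supports to be used together.

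\end{document}
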